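# Approximating quadratic bottleneck knapsack problems on convex classes of cost matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang and Punnen asked which special cases of the quadratic bottleneck knapsack problem (QBKP) can be solved, or approximated within a constant ratio, in polynomial time. We answer this, assuming $P\ne NP$, for every convex class of symmetric nonnegative cost matrices. These are the closed convex cones that are preserved when items are deleted, permuted or duplicated. The answer depends on one number $\rho$, the matching ratio of the class. Every ratio above $\rho$ can be achieved in $n^{O(\log n)}$ time, and in polynomial time under a stability condition. No ratio below $\rho$ can be achieved in polynomial time unless Min-UnCut has a constant ratio approximation, and none below $(1+\rho)/2$ unless $P=NP$. For a class given by finitely many linear inequalities, $\rho$ is obtained from a linear program in three variables. The algorithms need no convexity and apply to any quadratic bottleneck problem with a feasibility test. In that generality, deterministic algorithms can require $n^{\Omega(\log n)}$ tests.

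**Keywords** Quadratic · Bottleneck · Knapsack problem · Approximation threshold · Induced matching

## 1 Introduction

Let $E=\{1,\ldots,n\}$ be a set of items with weights $w_j\ge 0$, let $c>0$, and let $Q=(q_{ij})$ be a nonnegative cost matrix. We also write $q(i,j)$ for $q_{ij}$. For $S\subseteq E$ put $f(S)=\max\{q_{ij}:i,j\in S\}$, with $f(\emptyset)=0$. The *quadratic bottleneck knapsack problem* (QBKP) is

$$
\begin{aligned}
&\text{Minimize} && f(S)\\
&\text{Subject to} && \sum_{j\in S}w_j\ge c,\quad S\subseteq E .
\end{aligned}
$$

With an arbitrary family of nonempty feasible sets, one obtains the general *quadratic bottleneck problem* (QBP) of Punnen and Zhang (2011). A *feasibility test* takes $W\subseteq E$ and returns a feasible subset of $W$, or reports that there is none. For QBKP it just adds up the weights in $W$. An *$r$-approximation algorithm* returns a feasible set of cost at most $r$ times the optimum. Replacing $q_{ij}$ by $\max\{q_{ij},q_{ji}\}$ does not change $f$, and all matrices below are symmetric except in Theorem 12.

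Zhang and Punnen (2013) introduced QBKP, with portfolio selection under pairwise risk as an application. They proved that no constant ratio is achievable in polynomial time unless $P=NP$, and they solved the cases of product, sum and doubly graded matrices. They asked for further cases that admit exact or constant ratio polynomial algorithms.

The known answers concern one class at a time. For metric costs and unit weights the best ratio is 2 (Krumke et al. 1997). For Euclidean distances, Afshani and Hatami (2007) achieved $\sqrt2+\epsilon$, proved hardness below $\sqrt{4/3}$, and conjectured that $\sqrt2$ is the truth. Classes of cost matrices are commonly specified by linear inequalities among their entries, as in the classification of four-point conditions for the travelling salesman problem by Deineko et al. (2014). Our aim is a single rule that takes the inequalities and returns the approximability.

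For a matrix $Q$ of order $n$ and a map $\varphi:\{1,\ldots,m\}\to E$, let $Q^\varphi=(q_{\varphi(i)\varphi(j)})$. A class $\mathcal K$ of symmetric nonnegative matrices is *convex* if

- (C1) $Q\in\mathcal K$ implies $Q^\varphi\in\mathcal K$ for every map $\varphi$, and
- (C2) the matrices of each order in $\mathcal K$ form a closed convex cone.

Any system of homogeneous linear inequalities, imposed on all tuples of not necessarily distinct indices, defines a convex class.

For $0\le\beta\le\gamma$, a *$(t,\beta,\gamma)$-matching* in $Q$ consists of $2t$ distinct indices $x_1,y_1,\ldots,x_t,y_t$ with $q(x_i,y_i)>\gamma$ for all $i$, such that every other entry of their principal submatrix is at most $\beta$. The latter condition includes the diagonal. The *matching ratio* of a class $\mathcal K$, convex or not, is

$$
\rho(\mathcal K)=\inf\{r\ge1:\ \text{for some } t,\ \text{no } Q\in\mathcal K \text{ has a } (t,\beta,r\beta)\text{-matching for any }\beta\ge0\},
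$$

where $\inf\emptyset=\infty$.

In this paper we show that, for every convex class, $\rho=\rho(\mathcal K)$ is the approximation threshold of QBKP in the following sense.

- Every ratio $r>\rho$ is achievable in $n^{O(\log n)}$ time. The time is polynomial if $\mathcal K$ is stable, as defined in Sect. 3.2.
- A polynomial algorithm with ratio $r<\rho$ would give a polynomial constant ratio algorithm for Min-UnCut. For $r<(1+\rho)/2$ it would give $P=NP$.

Min-UnCut asks for a bipartition of the vertices of a graph that leaves as few edges uncut as possible. It is NP-hard to approximate within every constant under the Unique Games Conjecture (Khot 2002; Khot et al. 2007). A recent preprint (OpenAI 2026) states this hardness unconditionally, which would make every ratio below $\rho$ NP-hard. None of our proofs uses that preprint.

Assuming only $P\ne NP$, we obtain a complete answer to the question of Zhang and Punnen for convex classes. QBKP is polynomially solvable exactly when $\rho=1$, and has a polynomial constant ratio algorithm exactly when $\rho<\infty$. For quadratic bottleneck spanning trees, paths and perfect matchings on a convex class, every ratio below $\rho$ is NP-hard without further hypotheses. With two knapsack constraints, this remains true for any class whose matchings can be constructed efficiently, convex or not.

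The closest earlier results on the algorithmic side are combinatorial. A graph without a large induced matching has polynomially many maximal independent sets (Balas and Yu 1989; Farber et al. 1993). This handles the case $\gamma=\beta$. When $\gamma>\beta$, the entries between the two thresholds are uncontrolled, and the situation resembles the disambiguation of partial concept classes studied by Alon et al. (2021). Other sources of ideas are credited where they are used.

Section 2 computes $\rho$ and proves the hardness results. Section 3 gives the algorithms and a lower bound on the number of feasibility tests. Section 4 contains the classification and examples, Sect. 5 treats variations, and Sect. 6 lists what remains open.

## 2 Computational complexity

Let $M_t(a,b,d)$ be the matrix with indices $(i,\sigma)$, where $1\le i\le t$ and $\sigma\in\{+,-\}$, that has entry $a$ on the diagonal, entry $d$ between $(i,+)$ and $(i,-)$, and entry $b$ elsewhere. For a convex class $\mathcal K$ define the closed convex cone

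$$
R=\{(a,b,d): M_t(a,b,d)\in\mathcal K\text{ for all } t\}.
$$

**Lemma 1** *Let $\mathcal K$ be a convex class.*

*(i) If $\begin{pmatrix}a&d\\ d&a\end{pmatrix}\in\mathcal K$, then $(a,(a+d)/2,d)\in R$.*

*(ii) If $1<s<\rho(\mathcal K)$, then $(a,1,d)\in R$ for some $a\le1$ and $d\ge s$.*

*Proof* (i) Call the given matrix $M$ and index it by $\{+,-\}$. For $\eta\in\{+,-\}^t$ let $\varphi_\eta(i,\sigma)=\eta_i\sigma$. The average of the $2^t$ matrices $M^{\varphi_\eta}$ is $M_t(a,(a+d)/2,d)$.

(ii) For every $t\ge2$, some matrix in $\mathcal K$ has a $(t,\beta,s\beta)$-matching. Average its principal submatrix over all permutations of the $2t$ indices that preserve the pairing. Then divide by the common value of the matched entries, which exceeds $s\beta$. This gives $M_t(a_t,b_t,1)\in\mathcal K$ with $a_t,b_t\le1/s$. Let $(a,b)$ be a limit point of $(a_t,b_t)$. Since $\mathcal K$ is closed under principal submatrices and limits, $(a,b,1)\in R$.

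Put $b^*=\min\{(a+1)/2,\,1/s\}$, so that $b^*\ge a$ and $b^*>0$. If $b<b^*$, then (i) and convexity give $(a,b^*,1)\in R$. We may therefore assume that $a\le b\le1/s$ and $b>0$. Dividing by $b$ completes the proof. □

**Corollary 2** *For every convex class,*

$$
\rho(\mathcal K)=\max\bigl\{1,\ \sup\{d:(a,b,d)\in R,\ a\le1,\ b\le1\}\bigr\}. \tag{1}
$$

*If $\mathcal K$ is defined by finitely many linear inequalities, the supremum is the value of a linear program in $a,b,d$.*

*Proof* If $a,b\le1\le r<d$, then $M_t(a,b,d)$ is a $(t,1,r)$-matching. This gives "$\ge$", and Lemma 1(ii) gives "$\le$". Suppose each defining inequality involves at most $k\ge2$ indices. Any $k$ indices of $M_t$ lie in at most $k$ pairs. Hence $(a,b,d)\in R$ if and only if $M_k(a,b,d)$ is nonnegative and satisfies the inequalities. □

Our reductions for convex classes use a finite set of cost values that depends only on $\mathcal K$ and the ratio $r$. If $\mathcal K$ is defined by finitely many rational inequalities, then $R$ is a rational polyhedral cone and these values can be chosen rational. In general we regard them as fixed constants, which an instance specifies by name.

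The next proof joins two matched pairs by a chain of intermediate pairs. Chains of nearly antipodal points on a sphere play a similar role in the clustering reductions of Fleischmann et al. (2023). Here convexity alone supplies the chain.

**Theorem 3** *Let $\mathcal K$ be a convex class and $1\le r<\rho(\mathcal K)$. Suppose QBKP with costs in $\mathcal K$ and unit weights has a polynomial time $r$-approximation algorithm. Then Min-UnCut has a polynomial time constant ratio approximation algorithm. If $r<(1+\rho(\mathcal K))/2$, then $P=NP$.*

*Proof* By Lemma 1(ii), we can fix $(a,1,d)\in R$ with $a\le1<d$ and an integer $L\ge2$ such that

$$
d-\frac{d-1}{L}>r. \tag{2}
$$

If $r<(1+\rho(\mathcal K))/2$, we can take $d>2r-1$ and $L=2$. We show that Min-UnCut can be approximated within $L-1$. For $L=2$ this solves the NP-hard maximum cut problem exactly.

Let $\Gamma$ be a graph with vertices $1,\ldots,t$ and $m$ edges, and orient its edges arbitrarily. The items come in pairs, distinguished by a sign $\sigma$.

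- For each vertex $u$ there are two items $(u,\sigma)$, each of weight $D=(L-1)m+1$.
- For each edge $e=uv$ and each $1\le j\le L-1$ there are two items $(e,j,\sigma)$, each of weight 1.

We also write $(e,0,\sigma)=(u,\sigma)$ and $(e,L,\sigma)=(v,-\sigma)$. For $h=1,\ldots,L$ define $\varphi_h(u,\sigma)=(u,\sigma)$ and

$$
\varphi_h(e,j,\sigma)=\begin{cases}(v,-\sigma)&\text{if } h\le j,\\ (u,\sigma)&\text{if } h>j.\end{cases}
$$

The two definitions agree when $j=0$ or $j=L$. Let

$$
Q=\frac1L\sum_{h=1}^L M_t(a,1,d)^{\varphi_h}\in\mathcal K .
$$

The two items of any pair have mutual cost $d>r$. The images of $(e,j,\sigma)$ and $(e,j+1,-\sigma)$ have mutual cost $d$ when $h\ne j+1$, and 1 when $h=j+1$. By (2),

$$
q\bigl((e,j,\sigma),(e,j+1,-\sigma)\bigr)>r\qquad(0\le j<L). \tag{3}
$$

For $k=0,\ldots,m$ consider the capacity $c_k=Dt+(L-1)(m-k)$.

Suppose the signs $\tau_1,\ldots,\tau_t$ leave at most $k$ edges uncut. Let $S$ consist of the items all of whose $L$ images lie in $\{(u,\tau_u):1\le u\le t\}$. Then $f(S)\le1$. The set $S$ contains every $(u,\tau_u)$, and it contains every $(e,j,\tau_u)$ for which $e=uv$ is cut. Its weight is therefore at least $c_k$.

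Conversely, suppose $f(S)\le r$ and $S$ has weight at least $c_k$. Then $S$ contains at most one item of each pair. Taking one item from every pair gives weight $c_0$, and $c_0-c_k=(L-1)k<D$. So $S$ contains an item $(u,\tau_u)$ for every vertex $u$, and it misses at most $(L-1)k$ of the other pairs. If it misses no pair of the edge $e=uv$, then by (3) its items along $e$ all have the same sign $\sigma$. Thus $\tau_u=\sigma$ and $\tau_v=-\sigma$, so $e$ is cut. Hence $\tau$ leaves at most $(L-1)k$ edges uncut.

Run the $r$-approximation algorithm for every $k$, extract a bipartition whenever the returned cost is at most $r$, and keep the best. When $k$ is the optimum of Min-UnCut, the returned cost is at most $r$. This gives the ratio $L-1$.

Finally, replace each item of weight $D$ by $D$ duplicates of weight 1. The matrix stays in $\mathcal K$ by (C1). Adding duplicates of selected items does not change $f$, so the instances are equivalent. □

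## 3 Approximation algorithms

The algorithms of this section apply to any QBP and any class of cost matrices. Running times count a feasibility test as one step. Hidden constants depend on $\mathcal K$ and $r$.

### 3.1 An algorithm with two thresholds

Fix $\beta\le\gamma$ and let $V_\beta=\{i:q_{ii}\le\beta\}$. Define graphs $G$ and $H$ on $V_\beta$ by joining $i$ and $j$ in $G$ if $q_{ij}>\beta$, and in $H$ if $q_{ij}>\gamma$. Then $H\subseteq G$. Let $N(v)$ be the set of neighbours of $v$ in $G$. The following branching rule is in the tradition of Kleitman and Winston (1982) and Yannakakis (1991).

**Algorithm 1: Cover($W$)**

1. If $W$ spans no edge of $H$, output $W$ and return.
2. Choose $v\in W$ to maximize the number of edges of $H[W]$ with an end in $N(v)$.
3. Call Cover($W\setminus N(v)$).
4. Call Cover($W\setminus\{v\}$).

**Lemma 4** *Suppose $n\ge2$ and $Q$ has no $(t,\beta,\gamma)$-matching. Then Cover($V_\beta$) runs in $n^{O(t\log n)}$ time. Every output has cost at most $\gamma$, and every set of cost at most $\beta$ is contained in an output.*

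*Proof* An output lies in $V_\beta$ and spans no edge of $H$, so its cost is at most $\gamma$. Let $f(S)\le\beta$. Then $S\subseteq V_\beta$, and $S$ is independent in $G$. If $S\subseteq W$, then $S$ survives in Step 3 when $v\in S$, and in Step 4 otherwise.

Suppose $H[W]$ has $m>0$ edges. Choose a maximal set of these edges that forms an induced matching in $G$, and let $U$ be the set of their ends. By hypothesis, $|U|<2t$. The set $\bigcup_{u\in U}N(u)$ contains $U$. It also meets every edge of $H[W]$, because an edge avoiding it could be added to the matching. Hence the vertex $v$ of Step 2 is such that $N(v)$ meets at least $m/(2t)$ edges of $H[W]$.

It follows that both calls decrease $|W|$, and that Step 3 multiplies the number of edges by at most $1-1/(2t)$. There are initially fewer than $n^2$ edges. So a path in the recursion tree has length at most $n$ and uses Step 3 at most $p=\lceil4t\ln n\rceil$ times. A leaf is determined by the positions of these uses, and there are at most $(n+1)^p$ leaves. □

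The existence of such a cover, though not this algorithm, can also be deduced from the disambiguation theorem of Alon et al. (2021).

**Theorem 5** *For every class $\mathcal K$ and every $r>\rho(\mathcal K)$, QBP with costs in $\mathcal K$ has an $r$-approximation algorithm running in $n^{O(\log n)}$ time. In particular, so does QBKP.*

*Proof* Decreasing $r$ slightly, we may assume it is rational. There is a $t$ such that no matrix in $\mathcal K$ has a $(t,\beta,r\beta)$-matching. For each entry $\beta$ of $Q$, run Algorithm 1 with $\gamma=r\beta$ and apply the feasibility test to every output. Return the cheapest feasible set found. When $\beta$ is the optimal value, some output contains an optimal solution, so its test returns a set of cost at most $r\beta$. □

### 3.2 Polynomial time for stable classes

An *$(\ell,\beta,\beta')$-ladder* in $Q$ consists of indices $u_1,\ldots,u_\ell,v_1,\ldots,v_\ell$, not necessarily distinct, such that

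$$
q(u_i,v_j)\le\beta\ \text{ for } i<j,\qquad q(u_i,v_j)>\beta'\ \text{ for } i>j .
$$

A class is *stable* if for every $\epsilon>0$ there is an $\ell$ such that none of its matrices has an $(\ell,\beta,(1+\epsilon)\beta)$-ladder for any $\beta\ge0$. This adapts the notion of Krivine and Maurey (1981). The use of types and Ramsey's theorem below is borrowed from stability theory.

**Theorem 6** *If $\mathcal K$ is stable and $r>\rho(\mathcal K)$, then QBP with costs in $\mathcal K$ has a polynomial time $r$-approximation algorithm.*

*Proof* Choose rationals $r_0>\rho(\mathcal K)$ and $\epsilon>0$ with $(1+\epsilon)r_0\le r$. Let $t$ correspond to $r_0$ in the definition of $\rho$, and let $\ell$ correspond to $\epsilon$ in the definition of stability. Choose $K$ so that every 5-colouring of the pairs of a $K$-element set has a monochromatic subset of size $\max\{t,\ell\}$.

Let $S$ be an optimal solution, and put $\beta=f(S)$, $\beta'=(1+\epsilon)\beta$ and $\gamma=r_0\beta'$. For $T\subseteq E$, the *type* of $x\in V_\beta$ over $T$ records, for each $u\in T$, whether $q(u,x)$ lies in $[0,\beta]$, $(\beta,\beta']$ or $(\beta',\infty)$. Let $W(T)$ consist of the elements of $V_\beta$ that have the same type as some element of $S$. Then $S\subseteq W(T)$.

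We claim that $f(W(T))\le\gamma$ for some $T$ with $|T|\le4K$. Suppose not, and put $T_0=\emptyset$. For $k=1,\ldots,K$ choose $x_k^1,x_k^2\in W(T_{k-1})$ with $q(x_k^1,x_k^2)>\gamma$. For $\sigma=1,2$ choose $s_k^\sigma\in S$ with the same type over $T_{k-1}$ as $x_k^\sigma$. Add these four elements to $T_{k-1}$ to obtain $T_k$.

For $j<k$ we have $s_j^\sigma\in T_{k-1}$ and $q(s_j^\sigma,s_k^\tau)\le\beta$. Therefore

$$
q(s_j^\sigma,x_k^\tau)\le\beta\qquad(j<k,\ \ \sigma,\tau\in\{1,2\}). \tag{4}
$$

Give the pair $j<k$ a colour $(\sigma,\tau)$ for which $q(x_k^\sigma,x_j^\tau)>\beta'$, or the colour 0 if there is none. In the first case $q(s_k^\sigma,x_j^\tau)>\beta'$ as well, since $x_j^\tau\in T_{k-1}$.

By (4), a monochromatic set of size $\ell$ and colour $(\sigma,\tau)$ gives an $(\ell,\beta,\beta')$-ladder, with the $s_k^\sigma$ as the $u$'s and the $x_k^\tau$ as the $v$'s. A monochromatic set of size $t$ and colour 0 gives a $(t,\beta',r_0\beta')$-matching formed by the pairs $x_k^1,x_k^2$. Its indices are distinct, since a coincidence would put an entry above $\gamma$ on the diagonal or between two different pairs. Both outcomes are excluded, which proves the claim.

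The algorithm enumerates all entries $\beta$, all sets $T$ of size at most $4K$, and all unions of type classes over $T$. For each $\beta$ and $T$ there are at most $2^{3^{4K}}$ unions. It tests each union and returns the cheapest feasible set found. By the claim, one of the unions contains $S$ and has cost at most $\gamma\le r\beta$. □

Subclasses of a stable class are stable, so the next lemma covers many cases. Its proof uses the classical application of Hilbert's inequality to triangular patterns.

**Lemma 7** *The following classes are stable.*

*(i) The matrices $q_{ij}=\alpha_i+\alpha_j+\|p_i-p_j\|^2$, where $\alpha_i\ge0$ and the $p_i$ lie in a Euclidean space of any dimension.*

*(ii) The nonnegative combinations $\sum_h\lambda_hP^{\varphi_h}$, where $P$ is a fixed symmetric matrix with positive entries.*

*Proof* First consider a $(k,\beta,(1+\epsilon)\beta)$-ladder, $k\ge2$, with $q(u_i,v_j)=\langle U_i,V_j\rangle$ and $\|U_i\|\|V_j\|\le C\beta$ for all $i,j$. Hilbert's inequality (Hardy et al. 1952) states that $|\sum_{i\ne j}\xi_i\eta_j/(i-j)|\le\pi\|\xi\|\|\eta\|$. Applying it to each coordinate and using Cauchy–Schwarz gives

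$$
\pi kC\beta\ \ge\ \sum_{i>j}\frac{q(u_i,v_j)-q(u_j,v_i)}{i-j}\ >\ \epsilon\beta k\sum_{h=2}^k\frac1h .
$$

So $k$ is bounded in terms of $C$ and $\epsilon$. It remains to find such vectors.

(i) Take a ladder of length $\ell$, and translate so that $p_{u_1}=0$. Put $A_x=\alpha_x+\|p_x\|^2$. For $j>1$ we have $A_{v_j}\le\beta$. For $i<\ell$, the bound $q(u_i,v_\ell)\le\beta$ gives $\alpha_{u_i}\le\beta$ and $\|p_{u_i}\|\le2\sqrt\beta$, hence $A_{u_i}\le5\beta$. Discard positions 1 and $\ell$. If $\beta=0$, all remaining entries vanish, so $\ell\le3$. Otherwise the vectors

$$
U_i=\bigl(A_{u_i}/\sqrt\beta,\ \sqrt\beta,\ \sqrt2\,p_{u_i}\bigr),\qquad V_j=\bigl(\sqrt\beta,\ A_{v_j}/\sqrt\beta,\ -\sqrt2\,p_{v_j}\bigr)
$$

work with $C=12$.

(ii) Since $q(u_1,v_2)\le\beta$, we have $\sum_h\lambda_h\le\beta/\min P$. Let $U_i$ be the concatenation of the vectors $\sqrt{\lambda_h}\,e_{\varphi_h(u_i)}$, and $V_j$ that of the vectors $\sqrt{\lambda_h}\,Pe_{\varphi_h(v_j)}$, where the $e$'s are standard unit vectors. Take $C$ to be the largest column norm of $P$ divided by $\min P$. □

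### 3.3 A lower bound on the number of tests

For the general QBP, stability cannot be dropped from Theorem 6, and the bound in Theorem 5 is tight up to the constant in the exponent. We use the following result of Pabbaraju (2026, Theorem 3). For infinitely many $k$, there is a graph whose edges can be partitioned into $k$ complete bipartite graphs and whose chromatic number is $k^{\Omega(\log k)}$. Balodis et al. (2023) had proved this up to factors polynomial in $\log\log k$ in the exponent. The idea of using these graphs against small covers is due to Alon et al. (2021).

**Theorem 8** *There is a convex class $\mathcal K^*$ with $\rho(\mathcal K^*)\le4$ and the following property. Suppose a deterministic algorithm achieves a ratio below 6 for every QBP with costs in $\mathcal K^*$, and accesses the feasible family only through feasibility tests. Then it makes $n^{\Omega(\log n)}$ tests in the worst case, for infinitely many $n$.*

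*Proof* Let $\mathcal K^*$ be defined by the inequalities

$$
\frac1t\sum_{i=1}^tq(u_i,v_i)\le\frac1{t^2}\sum_{i,j=1}^t\bigl[q(u_i,u_j)+q(u_i,v_j)+q(v_i,u_j)+q(v_i,v_j)\bigr] \tag{5}
$$

for all $t$ and all choices of indices. Applying (5) to $M_t(a,b,d)$ and letting $t\to\infty$ gives $d\le4b$. So $\rho(\mathcal K^*)\le4$ by (1).

Let $\Gamma$ be a graph as above, without isolated vertices, and let $(A_e,B_e)$, $1\le e\le k$, be its complete bipartite graphs. Take $n=2k$ items $x_e,y_e$. For each vertex $z$ put

$$
S_z=\{x_e:z\in A_e\}\cup\{y_e:z\in B_e\}.
$$

No $S_z$ contains both $x_e$ and $y_e$. Set $q(x_e,y_e)=6$. Set $q(u,v)=1$ if $u=v$ or if some $S_z$ contains both $u$ and $v$. Set all other entries to 3.

Let $e\ne e'$. If $q(x_e,x_{e'})=q(y_e,y_{e'})=1$, there are $z\in A_e\cap A_{e'}$ and $z'\in B_e\cap B_{e'}$, and the edge $zz'$ is covered twice. So one of these two entries is 3. Likewise, one of $q(x_e,y_{e'})$ and $q(y_e,x_{e'})$ is 3.

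In (5), call $i$ *heavy* if $q(u_i,v_i)=6$, and let $\theta$ be the fraction of heavy $i$. The left side is at most $3+3\theta$. Every bracket is at least 4. It is at least 8 when $i$ and $j$ are both heavy, by the preceding paragraph if their pairs differ, and because it equals 14 if they coincide. The right side is thus at least $4+4\theta^2\ge3+3\theta$. Hence $Q\in\mathcal K^*$.

Let the feasible family $\mathcal F_z$ consist of $S_z$ and all pairs $\{x_e,y_e\}$. The only solution within a ratio below 6 is $S_z$. Suppose the algorithm makes at most $p$ tests on each of these instances. Run it for up to $p$ tests, answering with the first pair $\{x_e,y_e\}$ in the tested set if there is one, and with "none" otherwise.

If $S_z$ lies in none of the pair-free tested sets, these answers are correct for $\mathcal F_z$, and the algorithm must output $S_z$. So at most $p+1$ pair-free sets cover all the $S_z$. Colour $z$ by one such set containing $S_z$. If $z$ and $z'$ are adjacent, then $S_z\cup S_{z'}$ contains a pair, so the colouring is proper. Therefore $p+1\ge\chi(\Gamma)=n^{\Omega(\log n)}$. □

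## 4 Solvable and approximable special cases

**Theorem 9** *Every convex class $\mathcal K$ satisfies exactly one of the following.*

*(i) $\rho(\mathcal K)=1$. All its matrices satisfy $q_{ij}\le(q_{ii}+q_{jj})/2$, and QBKP is solvable in polynomial time.*

*(ii) $1<\rho(\mathcal K)<\infty$. QBKP has a polynomial time constant ratio algorithm, but no polynomial time approximation scheme unless $P=NP$.*

*(iii) $\rho(\mathcal K)=\infty$. The class contains every symmetric nonnegative matrix with zero diagonal, and no constant ratio is achievable in polynomial time unless $P=NP$.*

*Proof* The negative statements follow from Theorem 3.

Suppose some matrix in $\mathcal K$ has $d=q_{ij}>(q_{ii}+q_{jj})/2=a$. Average its submatrix on $\{i,j\}$ with the one obtained by exchanging $i$ and $j$. Lemma 1(i) and (1) then give $\rho(\mathcal K)\ge2d/(a+d)>1$. So if $\rho(\mathcal K)=1$, the inequality in (i) holds and $f(S)=\max_{i\in S}q_{ii}$. It is then optimal to select items in increasing order of $q_{ii}$ until the capacity is reached.

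Let $Z$ be the $3\times3$ matrix whose only nonzero entries are $z_{12}=z_{21}=1$. If $Z\in\mathcal K$, then every symmetric nonnegative matrix with zero diagonal lies in $\mathcal K$, being a nonnegative combination of matrices $Z^\varphi$. In this case $\rho(\mathcal K)=\infty$.

If $Z\notin\mathcal K$, there is a constant $C\ge1$ such that

$$
q_{xy}\le C\max\{q_{xs},q_{ys},q_{xx},q_{yy},q_{ss}\} \tag{6}
$$

for all $Q\in\mathcal K$ and all $x,y,s$. Otherwise, scaling the violating $3\times3$ matrices so that $q_{xy}=1$ would give a sequence in $\mathcal K$ converging to $Z$. Inequality (6) excludes $(2,\beta,C\beta)$-matchings, so $\rho(\mathcal K)\le C$.

Now let $\beta$ be the optimal value and $s$ an element of an optimal solution. The set $\{x:q_{xx}\le\beta,\ q_{xs}\le\beta\}$ contains that solution and has cost at most $C\beta$. Trying all $s$ and $\beta$ gives a polynomial $C$-approximation algorithm. □

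We illustrate formula (1) with three examples.

*Metric costs.* For pseudometrics the triangle inequality gives $d\le2b$, and $M_t(0,1,2)$ is a metric. So $\rho=2$, the known threshold.

*Squared Euclidean distances.* The squared diagonals of a quadrilateral sum to at most the sum of its squared sides, so $d\le2b$. The points $\pm e_i/\sqrt2$ realize $M_t(0,1,2)$, and hence $\rho=2$. Taking square roots, Theorem 6 and Lemma 7 recover the ratio $\sqrt2+\epsilon$ of Afshani and Hatami (2007). Theorem 3 gives the matching lower bound, provided Min-UnCut has no constant ratio approximation.

*Expected worse loss.* Let investment $i$ suffer a random loss $Y_i\ge0$, with finitely many scenarios, and let $q_{ij}=\mathbb E\max\{Y_i,Y_j\}$. These matrices form the convex class generated by the matrices $\max\{y_i,y_j\}$ with $y\in\{0,1\}^n$. They satisfy

$$
q_{ij}+q_{kk}\le q_{ik}+q_{jk},\qquad q_{ij}\le q_{ii}+q_{jj}.
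$$

Thus $d+a\le2b$ and $d\le2a$, which give $d\le4b/3$. Independent fair 0-1 variables and their complements realize $M_t(1/2,3/4,1)$, so $\rho=4/3$. For 0-1 values we have $\max\{y_i,y_j\}=\frac12(y_i+y_j)+\frac12(y_i-y_j)^2$, so the class is stable by Lemma 7(i). Every ratio above $4/3$ is therefore achievable in polynomial time, and Theorem 3 applies to every smaller ratio.

## 5 Variations of QBKP

Zhang and Punnen (2013) also consider the problem QB0-1, in which the knapsack constraint is replaced by a system $AX\ge b$. When $A$ is nonnegative the feasibility test is trivial, so Theorems 5 and 6 apply. With two constraints, the lower bound needs neither convexity nor Min-UnCut.

**Theorem 10** *Let $\mathcal K$ be any class and $1\le r<\rho(\mathcal K)$. Suppose that a matrix of $\mathcal K$ together with a $(t,\beta,r\beta)$-matching in it can be constructed in time polynomial in $t$. Then it is NP-hard to approximate QB0-1 within $r$ for costs in $\mathcal K$ and two constraints with nonnegative coefficients.*

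*Proof* Take a Partition instance (Garey and Johnson 1979) with positive integers $g_1,\ldots,g_t$ of sum $2B$. Construct the matching $x_1,y_1,\ldots,x_t,y_t$ and impose

$$
\sum_{i:\,x_i\in S}g_i\ge B,\qquad\sum_{i:\,y_i\in S}g_i\ge B .
$$

A partition gives a solution of cost at most $\beta$. In that case an $r$-approximate solution contains no matched pair. Conversely, a feasible solution without a matched pair gives two disjoint sets of sum at least $B$, and these form a partition. □

**Theorem 11** *Let $\mathcal K$ be a convex class and $1\le r<\rho(\mathcal K)$. It is NP-hard to approximate QBP with costs in $\mathcal K$ within $r$ when the feasible sets are the spanning trees of a graph, the paths between two given vertices, or the perfect matchings of a bipartite graph.*

*Proof* By Lemma 1(ii), take $(a,1,d)\in R$ with $a\le1$ and $d>r$. Given a 3SAT formula with $t$ variables and $m$ clauses, identify the literals with the indices $(i,\pm)$, $i\le t$, of $M_{t+1}(a,1,d)$. Call the index $(t+1,+)$ *neutral*. Any labelling $\varphi$ of the edges of a graph by literals and the neutral index defines a cost matrix $M_{t+1}(a,1,d)^\varphi\in\mathcal K$. An edge set then has cost $d$ if it contains opposite literals, and cost at most 1 otherwise.

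For trees and paths, take vertices $z_0,\ldots,z_m$, with $z_0$ and $z_m$ as the terminals. For each literal of clause $h$, join $z_{h-1}$ to $z_h$ by a new path of two edges, the first labelled by the literal and the second neutral. For matchings, take one copy of $K_{3,3}$ per clause. Label the three edges at one of its vertices by the literals, and make the other edges neutral.

In each case, every feasible set contains a literal edge from every clause. Also, any choice of one literal edge per clause extends to a feasible set by neutral edges. So the optimum is at most 1 if the formula is satisfiable, and is $d>r$ otherwise. □

Graded matrices and Monge matrices are defined by inequalities that depend on the order of the indices, so they violate (C1). Call a class of nonnegative square matrices, not necessarily symmetric, *ordered convex* if it satisfies (C2), and satisfies (C1) for nondecreasing maps $\varphi$. For these classes we obtain a qualitative classification.

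**Theorem 12** *Let $\mathcal K$ be an ordered convex class. If it contains a nonzero $5\times5$ matrix that vanishes outside positions $(2,4)$ and $(4,2)$, then it is NP-hard to decide whether QBKP with costs in $\mathcal K$ has optimal value zero. Otherwise QBKP with costs in $\mathcal K$ has a constant ratio algorithm running in $n^{O(\log n)}$ time.*

*Proof* Suppose $Z$ is such a matrix, and let a graph on $E$ be given. For each edge $ij$ with $i<j$, let $\varphi$ send $i$ to 2 and $j$ to 4, and send the indices before, between and after them to 1, 3 and 5. The sum of the matrices $Z^\varphi$ lies in $\mathcal K$. Its sets of cost zero are the independent sets of the graph, which proves the first statement.

Suppose there is no such matrix. As in the proof of (6), there is a $C\ge1$ such that, in every $5\times5$ matrix of $\mathcal K$, the entries $(2,4)$ and $(4,2)$ are at most $C$ times the largest other entry.

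Enumerate the optimal value $\beta$ and the first and last items $l,u$ of an optimal solution. Call $i$ and $j$ *compatible* if $q_{ij},q_{ji}\le\beta$. Let $V$ consist of the items in $[l,u]$ that are compatible with themselves, with $l$ and with $u$. For the correct choice, $V$ contains the optimal solution. Applying the bound above to the indices $l,x,s,y,u$ gives

$$
q_{xy},\,q_{yx}\le C\beta\quad\text{if } x<s\le y \text{ lie in } V \text{ and } x,y \text{ are compatible with } s. \tag{7}
$$

For $W\subseteq V$ define $A(W)\subseteq W$ recursively. If $|W|\le1$, let $A(W)=W$. Otherwise split $W$ into its lower half $W_1$ and upper half $W_2$. For $s\in W_2$, let $W_1^s$ consist of the items of $W_1$ compatible with $s$, and let $W_2^s$ consist of the items $y\ge s$ of $W_2$ compatible with $s$. Let $A(W)$ be the heaviest among $A(W_1)$ and the sets $A(W_1^s)\cup A(W_2^s)$.

By (7) and induction, $f(A(W))\le C\beta$. Also by induction, $A(W)$ weighs at least as much as any $S\subseteq W$ with $f(S)\le\beta$. Indeed, either $S\subseteq W_1$, or $S\subseteq W_1^s\cup W_2^s$ for $s=\min(S\cap W_2)$. So $A(V)$ is feasible and $C$-approximate. The recursion has depth $O(\log n)$ and makes $O(n)$ calls at each node. □

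## 6 Conclusions

For every convex class of symmetric cost matrices, the matching ratio separates the ratios that QBKP admits in quasi-polynomial time from those that are as hard as approximating Min-UnCut within a constant. Assuming $P\ne NP$, it also decides which of these classes are polynomially solvable and which have a polynomial constant ratio algorithm.

Two questions remain open. First, we do not know whether QBKP itself admits every ratio above $\rho$ in polynomial time on convex classes that are not stable. Theorem 8 suggests that such an algorithm would have to use the weights for more than feasibility tests. Second, for ordered convex classes we have not determined the exact threshold of QBKP.
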